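# The Asymptotic Gain of Forward Bin-Width Adaptation When the Source Model Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward adaptive quantization pays overhead to fit the quantizer to each batch of data. For i.i.d. data with a known density one expects little in return. We determine how much can be gained, net of overhead, when only the bin-width of an entropy coded uniform threshold quantizer is adapted. For the magnitudes of generalized Gaussian and other regular sources, let the batch size $n$ and the rate $R$ (in nats) tend to infinity with $R/n\to\rho$. The best gain converges to an explicit function of $\rho$, which increases from zero to the full 1.53 dB between scalar quantization and the Shannon bound. The matching lower bound on the cost holds for every rule for choosing the bin-width and every lossless code. For Laplacian magnitudes we also find the leading term, with its constant, when the gain vanishes as $n,R\to\infty$. It changes form when $n$ is of order $e^{4R}$. For the same source at a fixed rate, with the overhead coded separately, the gain has exact order $1/n$ above a critical rate of about 0.098 bit per magnitude, and is $o(1/n)$ otherwise.

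**Index terms:** Quantization, forward adaptation, overhead, entropy constraint, lower bound, empirical process.

## 1 Introduction

A subband coder can adapt its quantizer backward, from the quantized past, or forward, by fitting it to the current batch and describing it to the decoder. Jörnsten and Yu [10] compared the two for the Uniform Threshold Quantizer (UTQ) and found similar performance. In their account, the overhead of forward adaptation buys protection against a wrong model, so they expected little gain on simulated Laplacian data, where the model is correct. Their rate-distortion curves for $8\times8$ batches nevertheless crossed in favor of the forward method above 2.5 bits per pixel. They also found that describing the quantizer more precisely did not pay below 3 bits per pixel.

These observations raise a question. Suppose that the model is known exactly, and that the bin-width is chosen and described in the best possible way. How much can forward adaptation gain? Backward adaptation of the bin-width gains nothing here, because the past is independent of the next sample.

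We show that the gain can be the whole 1.53 dB by which entropy coded scalar quantization misses the Shannon bound at high rates [7]. At rate $R$, a relative change of order $e^{-R}$ in the bin-width rearranges all the quantization errors, while it hardly changes the cost of the indices. The encoder can therefore choose among roughly $e^R$ nearly independent error patterns. We prove lower bounds on the cost that match what this choice achieves.

Two-stage codes were treated as vector quantizers by Chou, Effros and Gray [1], for the purpose of universal coding. Goyal, Savari and Wang [8] showed that another simple block method, permutation coding, can beat entropy coded scalar quantization. Searching over the scale of a grid has returned in machine learning. Gao et al. [6] use it for nearest neighbor search, Gupta et al. [9] measure its benefit in block floating point formats, and [2] studies its computational complexity. We are not aware of an earlier determination of the gain net of overhead.

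Several ideas in the proofs are classical. Finding a good bin-width is a problem of simultaneous Diophantine approximation, and our constructions imitate Zador's random quantizers [15]. Strengthening a second moment bound by concentration is a device of Frieze [5]. The local analysis for long batches follows Pollard's method of quadratic approximation [13].

Section 2 defines the gain and gives its limit for general sources. Section 3 gives finer results for Laplacian data, and Section 4 treats fixed batch sizes. Section 5 concludes. The longer proofs are in the Appendix.

## 2 Bin-Width Adaptation at High Rates

As in [10], we quantize nonnegative data. These may be the magnitudes of subband coefficients whose signs are sent separately. Let $X^n=(X_1,\dots,X_n)$ be i.i.d. with law $P$, density $p$ and differential entropy $h$. Write $Pf=Ef(X)$ and $P_nf=n^{-1}\sum_i f(X_i)$. We assume that

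$$p \text{ is positive and continuous on }[0,\infty),\qquad EX^2<\infty,\qquad E\max_{0\le y\le X+1}|\ln p(y)|<\infty. \tag{1}$$

The magnitude of every generalized Gaussian variable satisfies (1).

The UTQ $Q_t$ has bins $[jt,(j+1)t)$, $j=0,1,\dots$, with probabilities $p_j(t)$. It maps each bin to its centroid under $P$. We impose the entropy constraint through the cost "rate $+$ distortion$/(2s)$", where $s>0$. The cost of a sample and the best non-adaptive cost are

$$\ell_t(x)=-\ln p_{\lfloor x/t\rfloor}(t)+\frac{(x-Q_t(x))^2}{2s},\qquad J_0=\inf_{t>0}P\ell_t .$$

As $s\to0$ we have the classical expansion (see Lemma A.1)

$$J_0=h+\tfrac12-\tfrac12\ln(12s)+o(1). \tag{2}$$

It is attained by $t=\sqrt{12s}$, at rate $R+O(1)$, where from now on $R=\frac12\ln(1/s)$. By the Shannon lower bound, no code of any kind costs less than $h-\frac12\ln(2\pi s)$. The gap tends to $\frac12\ln(\pi e/6)$ nat. At 6.02 dB per bit this is 1.53 dB.

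A *rule* is a measurable bin-width $T=T(X^n)$ with countably many values. The encoder sends $T$ and the indices $K=(\lfloor X_i/T\rfloor)_{i\le n}$. We consider two costs per sample:

$$J(T)=\frac{H(T)}n+E\,P_n\ell_T,\qquad J^*(T)=\frac{H(T,K)}n+\frac{E\,P_n(x-Q_T(x))^2}{2s}.$$

The first belongs to a two-part code, which sends the overhead and then uses the memoryless code $p_j(T)$. The second allows any lossless code for the pair $(T,K)$. They satisfy

$$E\,P_n\ell_T\le J^*(T)\le J(T). \tag{3}$$

The left inequality holds because $\Pr(T=t,K=k)\le\prod_ip_{k_i}(t)$. The right one holds because entropy is at most cross-entropy.

The *gains* are

$$G=J_0-\inf_TJ(T),\qquad G^*=J_0-\inf_TJ^*(T).$$

We write $G_M$ and $G_M^*$ when $T$ may take at most $M$ values. Thus $0\le G_M\le G_M^*$.

To describe their limit, let $U$ be uniform on $[-\frac12,\frac12]$, and put

$$A(\lambda)=\ln Ee^{-\lambda U^2},\qquad I(w)=\sup_{\lambda\ge0}\{-\lambda w-A(\lambda)\},\quad 0<w\le\tfrac14 .$$

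The function $I$ decreases continuously from $\infty$ to $0$ on $(0,\frac1{12}]$ and vanishes afterwards. Let $d(\rho)\in(0,\frac1{12}]$ solve $I(d(\rho))=\rho$, and define

$$g(\rho)=-\tfrac12\ln\big(12\,d(\rho)\big)-\rho,\qquad g(\infty)=\tfrac12\ln(\pi e/6).$$

**Proposition 2.1** *The function $\frac12\ln w+I(w)$ is strictly increasing. The function $g$ is continuous and strictly increasing on $[0,\infty]$, and $g(\rho)\sim\sqrt{2\rho/5}$ as $\rho\to0$.*

Proof: At $w=-A'(\lambda)$ we have $I(w)=-\lambda w-A(\lambda)$ and $I'(w)=-\lambda$. Integration by parts gives

$$2\lambda w=1-e^{-\lambda/4-A(\lambda)}<1,$$

which proves both monotonicity claims. As $\lambda\to\infty$, $e^{A(\lambda)}\sim\sqrt{\pi/\lambda}$ and $2\lambda w\to1$. This gives the limit at infinity. Since $\operatorname{Var}U^2=1/180$, we have $I(w)\sim90(\frac1{12}-w)^2$ as $w\uparrow\frac1{12}$. This gives the behavior at zero. ∎

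**Theorem 2.1** *Assume (1). Let $n\to\infty$ and $s\to0$, and let $M=M_n\in\{1,2,\dots,\infty\}$. If*

$$\frac{\min\{R,\ln M\}}n\to\rho\in[0,\infty],$$

*then $G_M\to g(\rho)$ and $G^*_M\to g(\rho)$.*

Proof: See Appendix.

**Corollary 2.1** *Assume (1), and let $n\to\infty$ and $s\to0$. The best cost of bin-width adaptation, overhead included, is within $o(1)$ of the Shannon bound if and only if $R/n\to\infty$.*

This follows by applying the theorem with $M=\infty$ along subsequences.

**Remark 2.1** *When $R/n$ has a finite positive limit, added precision in the bin-width increases the limiting gain until the overhead per batch reaches $R$, the cost of one sample. Further precision does not increase it.*

## 3 Bin-Width Adaptation for Laplacian Data

When $R/n\to0$, Theorem 2.1 says only that the gain vanishes. We now find its size for Laplacian magnitudes, normalized so that $p(x)=e^{-x}$. For this density the UTQ is the optimal entropy coded scalar quantizer (Sullivan [14]), so the gain is measured against the best scalar quantizer of the magnitudes. Put

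$$e_t(x)=x-(\lfloor x/t\rfloor+\tfrac12)t,\qquad S(t)=\frac t2\coth\frac t2-1,\qquad D(t)=1-\frac{(t/2)^2}{\sinh^2(t/2)} .$$

**Proposition 3.1** *For $p(x)=e^{-x}$, the distortion of $Q_t$ is $D(t)$, and*

$$\ell_t(x)=x+\frac{e_t(x)^2}{2s}+\Big(\frac{S(t)}s-1\Big)e_t(x)+\frac{S(t)^2}{2s}-\ln\Big(2\sinh\frac t2\Big), \tag{4}$$

$$t\,\frac{d}{dt}P\ell_t=(1-D(t))\Big(\frac{S(t)}s-1\Big). \tag{5}$$

*The best fixed bin-width is the unique solution $\delta$ of $S(\delta)=s$.*

Proof: The index $\lfloor X/t\rfloor$ is independent of $e_t(X)$, and $p_j(t)=(1-e^{-t})e^{-jt}$. It follows that $e_t(X)$ has mean $-S(t)$ and variance $D(t)$. Hence $x-Q_t(x)=e_t(x)+S(t)$, which gives (4).

The entropy of the index is $H(t)=t/(e^t-1)-\ln(1-e^{-t})$. Differentiation gives

$$tH'=-(1-D),\qquad tD'=2(1-D)S,\qquad tS'=S+D.$$

These yield (5), and $S$ increases from $0$ to $\infty$. ∎

At high rates $\delta\sim\sqrt{12s}=\sqrt{12}\,e^{-R}$. Let $W$ be the continuous, centered, stationary Gaussian process with

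$$EW(0)W(z)=\frac{18}{\pi^4}\sum_{j\ge1}\frac1{j^4(1+4\pi^2j^2z^2)} .$$

**Theorem 3.1** *Let $p(x)=e^{-x}$. Let $n\to\infty$ and $\delta\to0$, with $\ln(1/\delta)=o(n)$.*

*(a) If $n\delta^4\to0$, then*

$$G\sim G^*\sim\sqrt{\frac1{10n}\ln\frac1{n\delta^4}} .$$

*(b) If $\sqrt n\,\delta^2\to\kappa\in(0,\infty)$, then $\sqrt n\,G$ and $\sqrt n\,G^*$ both converge to*

$$E\sup_{z\in\mathbb R}\{W(z)-\kappa z^2\}.$$

*(c) If $n\delta^4\to\infty$, then*

$$G\sim G^*\sim\frac6{n\delta^2}.$$

*The upper bounds on the gain remain true if the overhead is not charged at all.*

Proof: See Appendix.

In case (c) the gain per batch is asymptotically $EX^2/(4D(\delta))$ nats, one quarter of the signal to noise ratio. Thus fitting a single parameter saves a number of nats per batch that is exponential in the rate.

At a fixed rate the overhead is no longer negligible. Write $D=D(\delta)$, let $Z$ be standard normal, and put

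$$v=\frac{s^2+2D-D^2}{2s(s+D)},\qquad \Phi(v)=\sup_qE\sup_z\{2vZz-vz^2+\ln q(z)\}. \tag{6}$$

Here $q$ ranges over probability mass functions on $\mathbb R$. Equivalently, $v-\Phi(v)$ is the infimum of $vE(Z-Q(Z))^2+H(Q(Z))$ over all scalar quantizers $Q$.

**Theorem 3.2** *Let $p(x)=e^{-x}$, fix $\delta$, and let $n\to\infty$. Then*

$$nG\to\Phi(v),\qquad \limsup nG^*\le v .$$

*Moreover, $\Phi(v)>0$ if and only if $S(\delta)+D(\delta)<2$.*

Proof: See Appendix.

**Remark 3.1** *Since $S+D$ is increasing, the condition is $\delta<\delta_c$, where numerically $\delta_c\approx4.38$. This corresponds to rates above about $0.098$ bit per magnitude.*

## 4 Results for Fixed Batch Sizes

The effect does not require long batches. Let

$$\gamma_n=\frac{\Gamma(1+2/n)\,\Gamma(1+n/2)^{2/n}}{\pi n}$$

be Zador's constant for a random $n$-dimensional quantizer [15].

**Proposition 4.1** *Assume (1) and fix $n$. Then $\liminf_{s\to0}G\ge-\frac12\ln(12\gamma_n)$.*

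Proof: See Appendix.

For the batch sizes used in [10], the bound gives the following values, rounded down.

| Batch | $4\times4$ | $8\times8$ | $32\times32$ |
|---|---|---|---|
| Net gain as $R\to\infty$, at least | 0.72 dB | 1.24 dB | 1.50 dB |

These are limits, and they do not predict the gain at 3 bits per pixel. The experiments in [10] also transmit centroids and use empirical entropies. Our results show that a high-rate advantage of forward adaptation survives when all costs are counted, but they do not locate the crossing seen there.

## 5 Concluding Remarks

Adapting the bin-width turns a scalar quantizer into a vector quantizer, and this has value even when nothing about the source is unknown. For large $n$ and $R$, the gain is negligible exactly when $R=o(n)$. This marks how far the insensitivity described in [10] extends for bin-width adaptation under a known model. For Laplacian magnitudes at very low fixed rates, the two-part gain is $o(1/n)$, which agrees with the preference in [10] for parametric methods at low rates.

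Our lower bounds concern entropy coded UTQs whose centroids are set by the model. They do not cover transmitted centroids or fixed-rate codes. Our constructions search exhaustively over a list of bin-widths, and we make no claim about their computational cost.

## Appendix

Let $\psi(y)=(y-\lfloor y\rfloor-\frac12)^2$. This function is 1-periodic and 1-Lipschitz, with values in $[0,\frac14]$. Suprema over $t$ are measurable because $\ell_t(x)$ is left-continuous in $t$.

The Riemann–Lebesgue lemma, applied to Fourier coefficients on the torus, gives the following fact.

**(E)** Suppose that $a_1,\dots,a_m$ vary so that every integer combination with coefficients not all zero tends to infinity in absolute value. Then $(a_1X,\dots,a_mX)$ modulo 1 converges in law to the uniform distribution.

We also use the elementary identity

$$\min_{t>0}\Big\{-\ln t+\frac{t^2w}{2s}\Big\}=\frac12+\frac12\ln\frac ws,\qquad\text{attained at }t=\sqrt{s/w}. \tag{7}$$

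### A.1 Two lemmas for general sources

**Lemma A.1** *Assume (1). For $0<\tau\le1$ there are functions $\omega_\tau$, with $P\omega_\tau\to0$ as $\tau\to0$, such that for all $t\le\tau$*

$$\big|\ln p_{\lfloor x/t\rfloor}(t)-\ln(tp(x))\big|+\big|t^{-2}(x-Q_t(x))^2-\psi(x/t)\big|\le\omega_\tau(x). \tag{8}$$

*There is also $c_\tau>0$ such that $\inf_{t\ge\tau}P(x-Q_t(x))^2\ge c_\tau$. The same bound holds for $P_n$ with probability tending to one. Finally, (2) holds.*

Proof: Let $\omega_\tau$ be the supremum of the left side of (8) over $t\le\tau$. It tends to zero pointwise, since $p$ is positive and continuous. It is at most $1+2\max_{y\le x+1}|\ln p(y)|$, so dominated convergence applies.

For $t\ge\tau$, the intervals $[0,\tau/3]$ and $[2\tau/3,\tau)$ lie in the first bin. One of them is at distance at least $\tau/6$ from its centroid. Both have positive probability, which proves the claims about $c_\tau$.

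Widths $t\ge\tau$ therefore cost at least $c_\tau/(2s)$. For $t\le\tau$, use (8), the limit $P\psi(x/t)\to\frac1{12}$ from (E), and (7). Letting $s\to0$ and then $\tau\to0$ gives the lower bound in (2). The width $\sqrt{12s}$ gives the upper bound. ∎

**Lemma A.2** *Let $\mathcal A_n$ be finite sets of positive numbers. Suppose that their sizes and minimal gaps tend to infinity, that $\max\mathcal A_n/\min\mathcal A_n\to1$, and that $\rho_n=n^{-1}\ln|\mathcal A_n|\to\rho<\infty$. Put*

$$V_n=\max_{a\in\mathcal A_n}(P-P_n)\psi(ax).$$

*Then $\liminf EV_n/\sqrt{\rho_n}\ge b$, where $b=(\frac1{12}-d(\rho))/\sqrt\rho$ if $\rho>0$, and $b=1/\sqrt{90}$ if $\rho=0$.*

Proof: Put $L=\ln|\mathcal A_n|$ and $Y_a=\rho_n^{-1/2}(P-P_n)\psi(ax)$. Fact (E) applies to every sequence of pairs $a\ne a'$ from $\mathcal A_n$, because

$$ja+j'a'=(j+j')a+j'(a'-a),\qquad |a'-a|\to\infty,\qquad |a'-a|=o(a).$$

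Hence, for each real $\lambda$ and uniformly over $a\ne a'$,

$$L^{-1}\ln Ee^{\lambda LY_a}\to\Lambda(\lambda),\qquad L^{-1}\ln Ee^{\lambda L(Y_a+Y_{a'})}\to2\Lambda(\lambda).$$

Here $\Lambda(\lambda)=\rho^{-1}\ln E\exp\{\lambda\sqrt\rho(\frac1{12}-U^2)\}$ if $\rho>0$. If $\rho=0$, a Taylor expansion gives $\Lambda(\lambda)=\lambda^2/360$. In both cases the Legendre transform $\Lambda^*$ is continuous and strictly increasing on $[0,b]$, and $\Lambda^*(b)=1$.

Fix $0<y<b$ and let $\theta=\Lambda^*(y)<1$. Since $\Lambda$ is finite and differentiable on $\mathbb R$, the Gärtner–Ellis theorem [3, Theorem 2.3.6] gives, uniformly in $a$,

$$\Pr(Y_a>y)\ge e^{-(\theta+o(1))L}.$$

Chernoff's bound gives $\Pr(Y_a>y,\,Y_{a'}>y)\le e^{-(2\theta-o(1))L}$. If $N$ counts the $a$ with $Y_a>y$, then

$$EN\ge e^{(1-\theta-o(1))L},\qquad EN^2\le EN+e^{(2-2\theta+o(1))L}.$$

Therefore $\Pr(V_n>y\sqrt{\rho_n})\ge(EN)^2/EN^2\ge e^{-o(L)}$.

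Changing one observation changes $V_n$ by at most $1/(4n)$. The bounded differences inequality [12] gives

$$\Pr(V_n\ge EV_n+\eta\sqrt{\rho_n})\le e^{-32\eta^2L}\qquad(\eta>0).$$

The last two bounds force $EV_n\ge(y-\eta)\sqrt{\rho_n}$ for large $n$. Let $y\uparrow b$ and $\eta\downarrow0$. ∎

### A.2 Proofs of Theorem 2.1 and Proposition 4.1

**Construction.** Since $G_M\ge0$, we may assume $\rho>0$. Fix $0<r<\rho$, and put

$$t_0=\sqrt{s/d(r)},\qquad \mathcal A_n=\{t_0^{-1}+in:\ 1\le i\le\lceil e^{nr}\rceil\}.$$

Then $ne^{nr}t_0\to0$, and $|\mathcal A_n|\le M$ for large $n$. Let $T=1/a$, where $a$ attains $V_n$. We have $T/t_0\to1$ uniformly, and Lemma A.2 gives $EP_n\psi(x/T)\le d(r)+o(1)$. By (8) and (2),

$$J(T)\le r+h-\ln t_0+\frac{t_0^2d(r)}{2s}+o(1)=J_0-g(r)+o(1).$$

Letting $r\uparrow\rho$ gives $\liminf G_M\ge g(\rho)$.

**Lower bound on the cost.** It suffices to consider rules with at most $M$ values and $J^*(T)\le J_0+1$. Put

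$$\widehat D=P_n(x-Q_T(x))^2,\qquad \widehat w=P_n\psi(x/T).$$

For any densities $q(\cdot\mid t,k)$ on $\mathbb R^n$, Gibbs' inequality applied to their mixture gives

$$nh\le H(T,K)-E\ln q(X^n\mid T,K).$$

Fix a finite set $\mathcal F\subset[0,\infty)$ containing $0$. Let $q(\cdot\mid t,k)$ be the equal mixture of the following densities:

- the Gaussian density with covariance $s$ times the identity, centered at the reconstruction;
- for each $\lambda\in\mathcal F$, the density $\prod_it^{-1}e^{-\lambda\psi(x_i/t)-A(\lambda)}$ on the cube with indices $k$.

Write $I_{\mathcal F}(w)=\max_{\lambda\in\mathcal F}\{-\lambda w-A(\lambda)\}\ge0$. Keeping the largest component of the mixture, we obtain

$$J^*(T)\ge h+E\Xi-\frac{\ln(|\mathcal F|+1)}n,\qquad \Xi=\max\Big\{-\tfrac12\ln(2\pi s),\ -\ln T+I_{\mathcal F}(\widehat w)+\frac{\widehat D}{2s}\Big\}. \tag{9}$$

The first entry of the maximum settles the case $\rho=\infty$.

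Let $\rho<\infty$. Fix $\rho<r'<r$ and $0<\varepsilon<1$. Put $w=d(r)$ and $w'=d(r')>w$. By compactness we can choose $\mathcal F$ so that $I_{\mathcal F}\ge I-\varepsilon$ on $[w,\frac14]$. Let $\lambda$ attain $I(w')$. By Lemma A.1 and (E), we can choose $\tau$ so that $P\omega_\tau<\varepsilon w$ and

$$\ln Ee^{-\lambda\psi(aX)}\le A(\lambda)+\tfrac12(r'-\rho)\qquad\text{for all }a\ge1/\tau .$$

For these $a$, Chernoff's bound gives

$$\Pr\big(P_n\psi(ax)\le w'\big)\le e^{-n(r'+\rho)/2}. \tag{10}$$

We claim that $\Pr(\sqrt s<T\le\tau,\ \widehat w<w)\to0$. If $\ln M\le R$, sum (10) over the values of $1/T$ that are at least $1/\tau$. Otherwise, sum it over a grid of mesh $(w'-w)/(2EX)$ in $[1/\tau,e^R]$. This grid has $O(e^R)$ points. It suffices because $a\mapsto P_n\psi(ax)$ has Lipschitz constant $P_nx$, which is at most $2EX$ with probability tending to one. In both cases there are at most $e^{n(\rho+o(1))}$ terms, and the claim follows.

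Next, $E\widehat D\le2s(J_0+1)\to0$, so Lemma A.1 gives $\Pr(T>\tau)\to0$. Also $\Pr(P_n\omega_\tau\le\varepsilon w)\to1$. Hence, with probability tending to one, one of two cases occurs.

*Case 1: $T\le\sqrt s$.* Then $\Xi\ge-\frac12\ln s\ge\frac12-\frac12\ln(12s)$.

*Case 2: $\widehat w\ge w$ and, by (8), $\widehat D\ge(1-\varepsilon)T^2\widehat w$.* Then (7) and Proposition 2.1 give

$$\Xi\ge\tfrac12+\tfrac12\ln\frac{(1-\varepsilon)\widehat w}s+I(\widehat w)-\varepsilon\ \ge\ \tfrac12-\tfrac12\ln(12s)-g(r)-\varepsilon+\tfrac12\ln(1-\varepsilon).$$

The last bound thus holds in both cases. On the exceptional event, $\Xi\ge-\frac12\ln(2\pi s)$, which falls short of it by at most a constant. By (9) and (2),

$$\limsup G_M^*\le g(r)+\varepsilon-\tfrac12\ln(1-\varepsilon).$$

Letting $\varepsilon\downarrow0$ and $r\downarrow\rho$ proves Theorem 2.1. ∎

**Proof of Proposition 4.1.** Fix $M$. Let $U_1,\dots,U_M$ be independent and uniform on $[-\frac12,\frac12]^n$. Put

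$$w_M=\frac1nE\min_m|U_m|^2,\qquad t_0=\sqrt{s/w_M},\qquad a_m=t_0^{-1}+t_0^{-m/(M+1)}\quad(1\le m\le M).$$

Fact (E) applies as $s\to0$, so $E\min_mP_n\psi(a_mx)\to w_M$. Let $1/T$ be the minimizing $a_m$. As in the construction above,

$$\liminf_{s\to0}G\ge-\tfrac12\ln(12w_M)-\frac{\ln M}n=-\tfrac12\ln(12M^{2/n}w_M).$$

As $M\to\infty$, the probability $\Pr(M^{1/n}\min_m|U_m|>y)$ tends to $\exp\{-\pi^{n/2}y^n/\Gamma(1+n/2)\}$. It is at most $e^{-c_ny^n}$ for some $c_n>0$. Integrating against $2y\,dy$ gives $M^{2/n}w_M\to\gamma_n$. ∎

### A.3 The Laplacian empirical process

From now on $p(x)=e^{-x}$ and $\delta\le\delta_0$ for a fixed $\delta_0$. Positive constants $c,C$ depend only on $\delta_0$, unless a subscript shows more. Write $t=\delta e^u$, and define

$$\Delta_n(u)=P_n(\ell_\delta-\ell_t),\qquad \mu(u)=P(\ell_t-\ell_\delta),\qquad f_u=\frac{e_t^2}{2s}=\frac{t^2}{2s}\psi(x/t),\qquad B(u)=(P-P_n)f_u .$$

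By (3) and (4),

$$J_0-J(T)=E\Delta_n\Big(\ln\frac T\delta\Big)-\frac{H(T)}n,\qquad G^*\le E\sup_u\Delta_n(u), \tag{11}$$

$$\Delta_n(u)=B(u)-B(0)-\mu(u)+\Big(\frac{S(t)}s-1\Big)(P-P_n)e_t . \tag{12}$$

The quantity $E\sup_u\Delta_n(u)$ is the gain when overhead is free. It is what we bound from above in Theorem 3.1.

The functions $S(t)/t^2$ and $D(t)/t^2$ are smooth and positive on $[0,\infty)$, and both equal $\frac1{12}$ at zero. Also $d\ln S(t)/du=1+D(t)/S(t)\ge1$. With (5) this gives, uniformly for $|u|\le1$,

$$\frac{S(t)}s-1=\Big(1+\frac Ds\Big)u+O(u^2),\qquad \mu(u)=\beta u^2+O(|u|^3),\qquad \mu(u)\ge cu^2. \tag{13}$$

Here $\beta=(1-D)(s+D)/(2s)$, which tends to $1$ as $\delta\to0$.

The function $f_u(x)$ is locally Lipschitz in $u$, with derivative $\dot f_u=-e_t(x-e_t)/s$. Thus, for $|u|\le1$,

$$|f_u|\le C,\qquad \delta|\dot f_u(x)|\le C(1+x),\qquad \|\dot B(u)\|_4\le\frac C{\delta\sqrt n}. \tag{14}$$

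To control the last term of (12), put

$$\zeta(y)=\sup_{y'\ge y}\big|(P-P_n)[y',\infty)\big|,\qquad \xi_n=2\int_0^\infty\zeta(y)\,dy .$$

We have $\|\zeta(y)\|_4\le Ce^{-y/4}/\sqrt n$. For $y\le1$ this follows from the Dvoretzky–Kiefer–Wolfowitz inequality $\Pr(\zeta(0)>\eta)\le Ce^{-2n\eta^2}$ [4]. For $y\ge1$ it follows from Doob's inequality, since $(P-P_n)[y,\infty)/(1-e^{-y})$ is a martingale as $y$ decreases. Now $t\lfloor x/t\rfloor=t\sum_{j\ge1}1\{x\ge jt\}$ and $\zeta$ is nonincreasing. Therefore

$$|(P-P_n)x|+\sup_t\big|(P-P_n)t\lfloor x/t\rfloor\big|\le\xi_n,\qquad \sup_t|(P-P_n)e_t|\le\xi_n,\qquad \|\xi_n\|_4\le\frac C{\sqrt n}. \tag{15}$$

**Lemma A.3** *If $|\ln\delta|=o(n)$ and $0<\varepsilon\le1$ is fixed, then*

$$E\sup_{|u|\ge\varepsilon}\Delta_n(u)_+=O\big((1+|\ln\delta|)\,n^{-3/2}\big).$$

Proof: The function $\mu$ is monotone on each side of zero, so $\mu(u)\ge c\varepsilon^2$ for $|u|\ge\varepsilon$. For $\delta\le t\le1$, (5) gives $\mu'(u)\ge ce^{2u}-C$, and hence $\mu(u)\ge ct^2/\delta^2-C$. Combining these bounds, and using monotonicity for $t>1$, we get

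$$\mu(u)\ge c_\varepsilon\big(1+\min\{t,1\}^2/\delta^2\big),\qquad |u|\ge\varepsilon. \tag{16}$$

Fix a small $\eta>0$. Consider the event on which all three of the following hold:

1. $\xi_n\le\eta$;
2. $|(P-P_n)\psi(ax)|\le\eta$ for all $0<a\le1/(\eta\delta)$;
3. $(P-P_n)\ell_t\le\eta/\delta^2$ for all $t\ge1$.

Condition 1 fails with probability $O(n^{-2})$, by (15). It implies $P_nx\le2$. Hoeffding's inequality on a grid of mesh $\eta/8$ then shows that condition 2 adds a failure probability of at most $C_\eta\delta^{-1}e^{-c_\eta n}$.

For condition 3, note that $0\le\ell_t(x)\le C(1+x^2)/\delta^2$ when $t\ge1$. Choose $b=b(\eta)$ so that $P(\ell_t1\{x>b\})\le\eta/(2\delta^2)$. The function $\ell_t1\{x\le b\}$ has at most $b+1$ nonzero quadratic pieces, so its total variation is at most $C_\eta/\delta^2$. Condition 3 therefore holds when $\zeta(0)\le\eta/(2C_\eta)$, which fails with exponentially small probability.

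On this event,

$$\Delta_n(u)+\mu(u)\le C\eta\big(1+\min\{t,1\}^2/\delta^2\big)\qquad\text{for all }u.$$

For $t\le1$ this follows from (12), conditions 1 and 2, and the trivial bound $|B(u)|\le C\eta^2$ when $t<\eta\delta$. For $t\ge1$ it follows from condition 3 and $|(P-P_n)\ell_\delta|\le\xi_n+|B(0)|$. If $\eta$ is small enough, (16) now gives $\Delta_n(u)<0$ for all $|u|\ge\varepsilon$.

The complement of the event has probability $O(n^{-2})$. We always have $\Delta_n(u)\le P_n\ell_\delta\le P_nx+C+|\ln\delta|$. Hölder's inequality with exponents $4$ and $4/3$ finishes the proof. ∎

The derivative of (12) at $u=0$ is $(P-P_n)\varphi$, where

$$\varphi=\dot f_0+\Big(1+\frac Ds\Big)e_\delta=\frac{e_\delta\,\{s+D-(x-e_\delta)\}}s .$$

The two factors in the numerator are independent. The first has mean $-s$ and variance $D$. The second has mean $D-1$ and variance $1-D$. Hence

$$\operatorname{Var}\varphi=\frac{(1-D)(s^2+2D-D^2)}{s^2}=4\beta v ,$$

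with $v$ as in (6). Note that $v\asymp\delta^{-2}$, and that $v\sim6/\delta^2$ as $\delta\to0$. Put

$$u_n=\sqrt{\frac v{\beta n}}\asymp\frac1{\delta\sqrt n},\qquad Y_n(z)=\frac nv\,\Delta_n(u_nz),\qquad Z_n=\sqrt{\frac n{4\beta v}}\,(P-P_n)\varphi .$$

Since $\delta|\varphi|\le C(1+x)$, the variables $Z_n$ are bounded in $L^4$. They converge in law to $Z$ by Lyapunov's theorem.

**Lemma A.4** *Suppose that $n\delta^4$ is bounded away from zero. Then $\sup_{|z|\le r}|Y_n(z)|$ is bounded in $L^4$ as $n\to\infty$ for each fixed $r$, and*

$$\lim_{r\to\infty}\limsup_{n\to\infty}E\sup_{|z|\ge r}Y_n(z)_+=0. \tag{17}$$

*If $n\delta^4\to\infty$, and $\delta$ either is fixed or tends to zero, then for each $r$*

$$E\sup_{|z|\le r}\big|Y_n(z)-(2Z_nz-z^2)\big|\to0. \tag{18}$$

Proof: Here $|\ln\delta|=O(\ln n)$ and $u_n\to0$. By Lemma A.3 we may restrict to $|u|\le1$. By (12)–(15) and Minkowski's inequality,

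$$N_r=\sup_{|u|\le\min\{ru_n,1\}}\frac nv\,|\Delta_n(u)+\mu(u)|\quad\text{satisfies}\quad\|N_r\|_4\le Cr .$$

Also $n\mu(u_nz)/v\asymp z^2$ in this range. This proves the $L^4$ bound. The shell $2^k\le|z|\le2^{k+1}$ contributes at most

$$E(N_{2^{k+1}}-c4^k)_+\le\frac{EN_{2^{k+1}}^4}{(c4^k)^3}\le C4^{-k}.$$

Summing over $k$ proves (17).

For (18), let $|u|\le ru_n$, so that $|u|/\delta\to0$. We treat the three parts of (12) in turn.

*The drift.* By (13), $n\mu(u_nz)/v\to z^2$ uniformly for $|z|\le r$.

*The process $B$.* We have

$$\Pr(\lfloor X/t\rfloor\ne\lfloor X/\delta\rfloor)\le\sum_{j\ge1}|e^{-jt}-e^{-j\delta}|\le C|u|/\delta .$$

Where the indices agree, $\delta|\dot f_u-\dot f_0|\le C(1+x)^2|u|/\delta$. Together with (14), this gives $\delta\|\dot f_u-\dot f_0\|_2\to0$ uniformly. Consequently

$$\frac nv\,E\sup_u|B(u)-B(0)-u\dot B(0)|\le\frac{\sqrt n}v\int_{-ru_n}^{ru_n}\|\dot f_u-\dot f_0\|_2\,du\to0 .$$

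*The last term.* Suppose first that $\delta\to0$. After multiplication by $n/v$, both this term and its linearization $u(1+D/s)(P-P_n)e_\delta$ are $O(\delta\sqrt n\,\xi_n)$, which tends to zero in mean.

If $\delta$ is fixed, then by (13) and (15) it suffices to show that

$$\sqrt n\,E\sup_{|u|\le ru_n}\big|(P-P_n)(\lfloor x/t\rfloor-\lfloor x/\delta\rfloor)\big|\to0 .$$

Divide the range of $u$ into $k$ equal parts. At each endpoint, the variance of $\lfloor X/t\rfloor-\lfloor X/\delta\rfloor$ tends to zero. Across each part its mean changes by $O(1/(k\sqrt n))$. Since $\lfloor x/t\rfloor$ is monotone in $t$, the upper limit is $O(1/k)$. Let $k\to\infty$. ∎

### A.4 Proofs of Theorems 3.1 and 3.2

**Theorem 3.1(a).** Put $L=\frac14\ln(1/(n\delta^4))$. Then $L\to\infty$ and $L=o(n)$, and the claimed gain is $\sqrt{2L/(5n)}$.

For the construction, apply Lemma A.2 to

$$\mathcal A_n=\{\delta^{-1}+iL:\ 1\le i\le\lfloor e^L/L\rfloor\},$$

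and let $1/T$ attain $V_n$. Here $\ln|\mathcal A_n|\sim L$. All these widths have $|u|\le\delta e^L=n^{-1/4}$, so $T^2/(2s)\to6$ uniformly. Since $E(V_n)_-=O(n^{-1/2})$,

$$EB\Big(\ln\frac T\delta\Big)\ge(6-o(1))\sqrt{\frac L{90n}}=(1-o(1))\sqrt{\frac{2L}{5n}} .$$

The other terms of (12) have mean $O(n^{-1/2})$, and $H(T)/n\le L/n$. Both are negligible, so (11) gives the required lower bound on $G$.

For the converse, fix $0<\varepsilon<\frac12$. By Lemma A.3, the range $|u|\ge\varepsilon$ contributes $o(n^{-1/2})$. For $|u|\le\varepsilon$, (12), (13) and (15) give

$$\Delta_n(u)\le B(u)-B(0)-cu^2+C\xi_n^2 .$$

For large $n$, fact (E) gives $\operatorname{Var}f_u\le\sigma^2:=e^{4\varepsilon}/5+\varepsilon$ on this range. Put $\lambda=\sqrt{2L/(n\sigma^2)}$, which tends to zero.

Cut $[-\varepsilon,\varepsilon]$ at the multiples of $\varepsilon\delta$ into intervals $I_k$. For any fixed $u'\in I_k$,

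$$\sup_{I_k}B\le B(u')+\int_{I_k}|\dot B| .$$

Since $f_u$ is bounded and $\lambda\to0$,

$$\ln E\exp\Big\{\frac{n\lambda B(u')}{1-\varepsilon}\Big\}\le\frac{(1+o(1))L}{(1-\varepsilon)^2}.$$

By (14), $\delta\dot f_u(X)$ has uniformly exponential tails. Jensen's inequality therefore gives

$$E\exp\Big\{\frac{n\lambda}\varepsilon\int_{I_k}|\dot B|\Big\}\le\sup_{|u|\le\varepsilon}Ee^{n\lambda\delta|\dot B(u)|}\le2e^{Cn\lambda^2}\le2e^{10CL}.$$

Hölder's inequality with exponents $1/(1-\varepsilon)$ and $1/\varepsilon$ now yields, for large $n$,

$$E\exp\Big\{n\lambda\sup_{I_k}B\Big\}\le e^{(1+C\varepsilon)L},$$

where $C$ does not depend on $\varepsilon$. Moreover $n\lambda\delta^2\ge\sqrt n\,\delta^2=e^{-2L}$, so

$$\sum_k\exp\Big\{-cn\lambda\min_{I_k}u^2\Big\}\le C_\varepsilon\big(1+(n\lambda\delta^2)^{-1/2}\big)\le2C_\varepsilon e^L .$$

Bounding a maximum of exponentials by their sum, and applying Jensen's inequality, we get

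$$E\sup_{|u|\le\varepsilon}\{B(u)-cu^2\}\le\frac{(2+C\varepsilon+o(1))L}{n\lambda}=\big(1+\tfrac12C\varepsilon+o(1)\big)\,\sigma\sqrt{\frac{2L}n}.$$

Finally, $EB(0)=0$ and $E\xi_n^2=O(1/n)$. Let $\varepsilon\downarrow0$ and use (11).

**Theorem 3.1(b).** As $\delta\to0$, the pair $(X/\delta \bmod 1,\,X)$ converges in law to $(V,X)$, with $V$ uniform and independent of $X$. Hence $f_{\delta z}(X)$ converges in law to $6\psi(V-zX)$, jointly for finitely many $z$. We have

$$\psi(y)=\frac1{12}+\sum_{j\ge1}\frac{\cos2\pi jy}{\pi^2j^2},\qquad E\cos(aX)=\frac1{1+a^2},$$

so the limiting covariance is that of $W$. The central limit theorem gives finite-dimensional convergence of $\sqrt nB(\delta z)$ to $W(z)$. By (14),

$$\big\|\sqrt n\,(B(\delta z)-B(\delta z'))\big\|_4\le C|z-z'|,$$

which gives tightness on compact intervals by Kolmogorov's criterion.

By (12), (13) and (15), $\sqrt n\Delta_n(\delta z)$ converges in law to $W(z)-W(0)-\kappa z^2$, uniformly on compact intervals. This process equals $(v/\sqrt n)Y_n(\delta z/u_n)$, and both scale factors are bounded away from $0$ and $\infty$. Lemma A.4 thus supplies uniform integrability and controls large $|z|$, so

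$$\sqrt n\,E\sup_u\Delta_n(u)\to E\sup_z\{W(z)-\kappa z^2\}.$$

A fixed finite set of values of $z$ comes arbitrarily close to this limit, with overhead $O(1/n)$ per sample. Now apply (11).

**Theorem 3.1(c).** By (17) and (18),

$$E\sup_zY_n(z)\to E\sup_z(2Zz-z^2)=1 .$$

Hence $G^*\le(1+o(1))v/n$. A fixed finite set of values of $z$ again comes arbitrarily close. Its overhead is $o(v/n)$ per sample, because $v\sim6/\delta^2\to\infty$. ∎

**Theorem 3.2.** The argument just given proves $\limsup nG^*\le v$. Since $H(T)=\min_qE\{-\ln q(T)\}$, (11) gives

$$nG=\sup_qE\sup_z\{vY_n(z)+\ln q(z)\}.$$

By monotone convergence, finitely supported $q$ suffice in (6). Thus (18) gives $\liminf nG\ge\Phi(v)$.

Conversely, given $q$, move all its mass on $|z|>r$ to zero, and call the result $q'$. Since $Y_n(0)=0$,

$$\sup_z\{vY_n(z)+\ln q(z)\}\le\sup_{|z|\le r}\{vY_n(z)+\ln q'(z)\}+v\sup_{|z|>r}Y_n(z)_+ .$$

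By (18), we may replace $Y_n(z)$ by $2Z_nz-z^2$ in the first term, with mean error $o(1)$ uniformly in $q$. The result is a $2vr$-Lipschitz function of $Z_n$. Since $Z_n\to Z$ in $L^1$-Wasserstein distance, its mean is at most $\Phi(v)+o(1)$, again uniformly in $q$. By (17), $\limsup nG\le\Phi(v)$.

It remains to decide when $\Phi(v)>0$. The threshold is the low-resolution slope for Gaussian scalar quantization found by Marco and Neuhoff [11], and a short direct argument suffices here. A point mass at zero shows that $\Phi(v)\ge0$.

If $v\le\frac12$, Jensen's inequality bounds the expectation in (6) by

$$\ln\sum_zq(z)e^{v(2v-1)z^2}\le0 .$$

If $v>\frac12$, take $z$ large, and put mass $\varepsilon=e^{1-vz^2}$ at $z$ and the rest at zero. The expectation is then at least $\ln(1-\varepsilon)+\Pr(Z\ge z)$, which is positive for large $z$.

Finally, by (6), $v>\frac12$ is equivalent to $s+D<2$. ∎

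## References

[1] P. A. Chou, M. Effros, and R. M. Gray, "A vector quantization approach to universal noiseless coding and quantization", *IEEE Trans. Inform. Theory*, vol 42, 1996.

[2] "The complexity of exact quantization with scaled codebooks", arXiv:2612.45115.

[3] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[4] A. Dvoretzky, J. Kiefer, and J. Wolfowitz, "Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator", *Ann. Math. Statist.*, vol 27, 1956.

[5] A. M. Frieze, "On the independence number of random graphs", *Discrete Math.*, vol 81, 1990.

[6] J. Gao et al., "Practical and asymptotically optimal quantization of high-dimensional vectors in Euclidean space for approximate nearest neighbor search", arXiv:2409.09913, 2024.

[7] H. Gish and J. N. Pierce, "Asymptotically efficient quantizing", *IEEE Trans. Inform. Theory*, vol 14, 1968.

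[8] V. K. Goyal, S. A. Savari, and W. Wang, "On optimal permutation codes", *IEEE Trans. Inform. Theory*, vol 47, 2001.

[9] T. Gupta et al., "Search your block floating point scales!", arXiv:2605.12464, 2026.

[10] R. Jörnsten and B. Yu, "Insensitivity of adaptive quantization to model estimation in wavelet subband coding", manuscript; presented in part at the IEEE Int. Symp. on Information Theory, 1998.

[11] D. Marco and D. L. Neuhoff, "Low-resolution scalar quantization for Gaussian sources and squared error", *IEEE Trans. Inform. Theory*, vol 52, 2006.

[12] C. McDiarmid, "On the method of bounded differences", in *Surveys in Combinatorics*, Cambridge University Press, 1989.

[13] D. Pollard, "A central limit theorem for k-means clustering", *Ann. Probab.*, vol 10, 1982.

[14] G. J. Sullivan, "Efficient scalar quantization of exponential and Laplacian random variables", *IEEE Trans. Inform. Theory*, vol 42, 1996.

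[15] P. L. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension", *IEEE Trans. Inform. Theory*, vol 28, 1982.
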